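# A Short Proof of the Reduction and the (1 − 1/e) Guarantee for Lossy Cache Networks With Fixed Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chu, Yu, Lui and Lin studied the placement of equal-size items in a cache network with lossy links, with the aim of maximizing a weighted sum of throughput gain and routing cost gain. For fixed routing, they showed that this problem is polynomially equivalent to lossless caching gain maximization, is NP-hard, and can be approximated within a factor 1 − 1/e. The last two claims were obtained by citation. We give a short proof of all three, for rational input on which the objective is defined. The only outside result used is the NP-hardness of MAX-CUT. Our offline approximation algorithm is deterministic and attains the factor 1 − 1/e with no ε loss. It is a discrete counterpart of a recent Poisson swap process, but its analysis needs only averaging and the binomial theorem. No linear program, rounding step, stochastic process or convergence argument is involved.**

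***Index Terms*—Cache optimization, lossy links, approximation algorithm, maximum coverage, potential function.**

## I. Introduction

A cache network answers each request at the first node on its path that stores the requested item. When links drop packets, a nearby copy both lowers the cost of delivery and raises the chance that delivery succeeds. Chu, Yu, Lui and Lin [1] combined the two benefits in one objective. Their main result, Theorems 1–4 of [1], says that under fixed routing the resulting problem is equivalent to the caching gain problem of Ioannidis and Yeh [2], and shares its NP-hardness and its (1 − 1/e)-approximation.

Most of the work behind this result lies outside [1]. The approximation comes from [2]–[4], where one solves a linear program, compares it with a multilinear relaxation, and applies pipage rounding. The simplest alternative we know that avoids linear programming is the Poisson swap process of Ganz Rozenman, Kulik, Schwartz and Singh [5]. It runs in continuous time, is analyzed through a differential inequality, and gives (1 − ε)(1 − 1/e) in expectation.

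In this paper we show that, for the caching objective, one elementary inequality can replace either apparatus. Pretend that each stored copy works only with probability $t$. Raise $t$ to 1 in equal steps, and at each step make the best change of one stored item. The first-order term of a binomial expansion pays for evicting the old item, so the distance to the optimum shrinks by a fixed factor at every step.

For fixed routing and the model of Section II, we contribute the following.

1) We prove the (1 − 1/e) guarantee from a single one-step inequality (Lemma 1 and Theorem 4). This is the main simplification. The potential and the swap estimate are those of [5], specialized to coverage. What we add is the deterministic step that replaces the Poisson clock and its analysis.

2) We derive the reduction by a telescoping sum and an edge subdivision (Theorems 1 and 2). The reduction in [1] lets the weight of a link depend on the request. Ours produces an ordinary instance, with one weight per link.

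3) We prove NP-hardness directly, for every fixed rational value of the trade-off parameter (Theorem 3).

Section II states the problem. Section III contains all proofs, with theorems numbered as in [1]. Section IV compares them with earlier work, and Section V concludes. The online algorithms of [1] are not treated here.

## II. Model and Problem Description

### A. Model

We use the model of [1]. The network has node set $V$ and a nonempty catalog $\mathcal C$ of equal-size items. Item $i$ is stored permanently at a set $\mathcal S_i$ of servers. A *placement* is a 0–1 matrix $X=[x_{vi}]$, where $x_{vi}=1$ means that node $v$ stores item $i$. It is *feasible* if $x_{vi}=1$ for all $v\in\mathcal S_i$, and every node $v$ that is not a server stores at most $C_v$ items. Here $C_v$ is a nonnegative integer.

Each request $r$ has an item $i$, a rate $\lambda_r\ge0$, and a fixed loop-free path $(p_1,\dots,p_K)$ starting at its source. Only the last node of the path belongs to $\mathcal S_i$. We suppress the dependence of $i$, $p$ and $K$ on $r$. The request is answered at position

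$$\kappa_r(X)=\min\{k: x_{p_k i}=1\}.$$

Link $(u,v)$ has a weight $w_{uv}\ge0$ and a loss rate $f_{uv}\in[0,1]$. If $r$ is answered at position $k$, its success probability and its routing cost until satisfaction (the RCS metric of [1]) are

$$A_{r,k}=\prod_{l=1}^{k-1}(1-f_{p_lp_{l+1}})(1-f_{p_{l+1}p_l}),\qquad D_{r,k}=\sum_{l=1}^{k-1}\frac{w_{p_{l+1}p_l}}{\prod_{m=1}^{l-1}(1-f_{p_{m+1}p_m})}.$$

Throughout, the input is rational and these denominators are nonzero, so that the objective below is defined.

### B. Problem Formulation

Given $\alpha\in[0,1]$, problem MAX-TP-RCS-FR asks for a feasible placement maximizing

$$J(X)=\sum_r\lambda_r\Big[\alpha\big(A_{r,\kappa_r(X)}-A_{r,K}\big)+(1-\alpha)\big(D_{r,K}-D_{r,\kappa_r(X)}\big)\Big].\tag{1}$$

This is objective (21a) of [1]: in the sums over path positions used there, only the term $k=\kappa_r(X)$ is nonzero. Problem MAX-TP-RCS also chooses each request's path from a given list. When every list has one entry, it coincides with MAX-TP-RCS-FR.

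The lossless problem MAX-CG has the same constraints and link weights $w'_{uv}\ge0$. Its objective is

$$\sum_r\lambda_r\sum_{k=1}^{K-1}w'_{p_{k+1}p_k}\Big(1-\prod_{l=1}^{k}(1-x_{p_li})\Big).\tag{2}$$

The last factor in (2) is the indicator $\mathbf 1[\kappa_r(X)\le k]$.

## III. Solution

### A. Analysis

For $1\le k<K$, define

$$B_{r,k}=\alpha(A_{r,k}-A_{r,k+1})+(1-\alpha)(D_{r,k+1}-D_{r,k}).$$

These are the coefficients in Eq. (23) of [1]. They are nonnegative, because $A_{r,k}$ is nonincreasing and $D_{r,k}$ is nondecreasing in $k$.

**Theorem 1:** *Every feasible placement satisfies*

$$J(X)=\sum_r\sum_{k=1}^{K-1}\lambda_rB_{r,k}\,\mathbf 1[\kappa_r(X)\le k].\tag{3}$$

*Proof:* The sum of $B_{r,k}$ over $\kappa_r(X)\le k<K$ telescopes to the bracket in (1). □

**Theorem 2:** *MAX-TP-RCS-FR and MAX-CG can be transformed into each other in polynomial time, preserving the feasible placements and the objective value of each.*

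*Proof:* With $\alpha=0$, no losses and $w=w'$, objective (3) becomes (2).

For the other direction, take each request $r$ and each $k<K$. Insert between $p_k$ and $p_{k+1}$ a new node of capacity zero, used only by $r$, and give its links weight $B_{r,k}/2$. The new nodes store nothing, so the feasible placements are unchanged. The two return links through this node contribute $\lambda_rB_{r,k}$ to (2) if $\kappa_r(X)\le k$, and zero otherwise. Thus (2) for the new instance equals (3). □

*Remark:* We allow zero weights, as [2] does. Positive weights $w$ give positive $B_{r,k}$ when $\alpha<1$, but a lossless hop gives $B_{r,k}=0$ when $\alpha=1$. If strictly positive weights are required, let $M$ be a common denominator of the numbers $\lambda_rB_{r,k}$. Replace the zero weights by a positive rational small enough that every objective value grows by less than $1/M$. Any optimum of the perturbed instance is then optimal for the original one.

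**Theorem 3:** *For every fixed rational $\alpha\in[0,1]$, both MAX-TP-RCS-FR and MAX-TP-RCS are NP-hard.*

*Proof:* Computing the largest number of edges in a cut of an unweighted graph is NP-hard [6]. Let $H$ be a graph with $m$ edges. Make each vertex a cache of capacity one, and add a server $z$ holding a catalog of two items. For each edge $uv$, add a source $s$ of capacity zero that requests both items at rate one along $(s,u,v,z)$. Give all links weight 1 and loss rate $1/2$. Every request then has the same coefficients

$$B_k=3\alpha\,4^{-k}+(1-\alpha)2^{k-1}>0.$$

By (3), filling an empty cache never lowers $J$. We may therefore assume that each vertex holds exactly one item, which defines a cut of $H$. The two requests of edge $uv$ together contribute $B_2+B_3$ if $u$ and $v$ hold the same item, and $B_2+2B_3$ otherwise. Hence

$$\max_X J(X)=m(B_2+B_3)+B_3\cdot\operatorname{maxcut}(H).$$

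The same instances, with one path per list, serve for MAX-TP-RCS. □

### B. Potential-Based Approximation Algorithm

Give each server $|\mathcal C|$ *slots* and every other node $v$ exactly $\min\{C_v,|\mathcal C|\}$ slots. An *assignment* $Y$ puts one item in each slot, with repetitions allowed. Together with the permanent copies, it defines a feasible placement. Every feasible placement is contained in one of this form, and (3) is monotone, so it suffices to optimize over assignments.

Call each pair $a=(r,k)$ with $k<K$ a *target*, of weight $b_a=\lambda_rB_{r,k}\ge0$. A slot *hits* this target if it belongs to one of $p_1,\dots,p_k$ and holds the item of $r$. None of these nodes is a server for that item. So, by (3), the value of an assignment is the total weight of the targets it hits.

From now on we use only this description: an *instance* consists of slots, items, weighted targets, and the set of targets hit by each slot–item pair. Write $\mathrm{OPT}$ for its optimal value and $h_a(Y)$ for the number of slots that hit $a$ under $Y$. For $0\le t\le1$, define the *potential*

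$$\Phi_t(Y)=\sum_a b_a\Big(1-(1-t)^{h_a(Y)}\Big),$$

with $0^0=1$. Then $\Phi_t\ge0$, and $\Phi_1(Y)$ is the value of $Y$. A *$t$-step* replaces $Y$ by an assignment that maximizes $\Phi_t$ among those differing from $Y$ in at most one slot.

**Lemma 1:** *Suppose there are at most $n$ slots, where $n\ge1$, and let $0<n\delta\le t\le1$. If a $t$-step takes $Y$ to $Y'$, then*

$$\mathrm{OPT}-\Phi_t(Y')\le\frac{\mathrm{OPT}-\Phi_{t-\delta}(Y)}{1+\delta}.$$

*Proof:* Put $q=1-t$, $h_a=h_a(Y)$ and $g=\Phi_t(Y')-\Phi_t(Y)\ge0$. We read $h_aq^{h_a-1}$ as zero when $h_a=0$. Fix an optimal assignment $O$.

Starting from $Y$, empty one slot and refill it with the item that $O$ puts there. If the old item hits $a$, emptying the slot lowers $\Phi_t$ by $b_a\,tq^{h_a-1}$ on account of $a$. If the new item hits $a$, refilling raises $\Phi_t$ by at least $b_a\,tq^{h_a}$ on account of $a$. The net gain of such a swap is at most $g$. Summing over the slots gives

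$$t\sum_ab_a\big(h_a(O)\,q^{h_a}-h_aq^{h_a-1}\big)\le ng\le \frac{t}{\delta}\,g.\tag{4}$$

By the binomial theorem,

$$\Phi_t(Y)-\Phi_{t-\delta}(Y)=\sum_ab_a\big((q+\delta)^{h_a}-q^{h_a}\big)\ge\delta\sum_ab_ah_aq^{h_a-1}.\tag{5}$$

Multiply (4) by $\delta/t$ and combine it with (5). The terms $h_aq^{h_a-1}$ cancel, leaving

$$\Phi_t(Y')-\Phi_{t-\delta}(Y)\ \ge\ \delta\sum_{a:\,h_a(O)\ge1}b_aq^{h_a}\ \ge\ \delta\big(\mathrm{OPT}-\Phi_t(Y)\big)\ \ge\ \delta\big(\mathrm{OPT}-\Phi_t(Y')\big).$$

The middle inequality holds because the targets hit by $O$ have total weight $\mathrm{OPT}$ and contribute at most $\Phi_t(Y)$ to the potential of $Y$. Rearranging proves the lemma. □

**Theorem 4:** *A deterministic polynomial-time algorithm finds a feasible placement for MAX-TP-RCS-FR whose value is at least $(1-1/e)\,\mathrm{OPT}$.*

*Proof:* Let $n\le|V||\mathcal C|$ be the number of slots; the case $n=0$ is trivial. A *sweep* starts from any assignment and performs one $t$-step for each of

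$$t=\frac{n}{n^2},\ \frac{n+1}{n^2},\ \dots,\ \frac{n^2}{n^2}.$$

On any instance with at most $n$ slots, Lemma 1 applies to all $n^2-n+1$ steps with $\delta=1/n^2$. The initial potential is nonnegative, so a sweep falls short of that instance's optimum by at most the fraction

$$\Big(1-\frac1{n^2+1}\Big)^{n^2-n+1}\le e^{-1+n/(n^2+1)}\le e^{-1+1/n}.\tag{6}$$

The algorithm tries every slot–item pair. It fixes that item in that slot, deletes the slot and the targets it hits, and runs a sweep on the remaining instance. It returns the best of the resulting assignments.

Among the $n$ slot–item pairs of an optimal assignment, one hits targets of total weight $P\ge\mathrm{OPT}/n$. Once this pair is fixed, the value of any completion is $P$ plus its value in the remaining instance. The remaining instance therefore has optimum $\mathrm{OPT}-P$. By (6), the output falls short of $\mathrm{OPT}$ by at most

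$$e^{-1+1/n}(\mathrm{OPT}-P)\le e^{-1+1/n}\Big(1-\frac1n\Big)\mathrm{OPT}\le\frac{\mathrm{OPT}}{e}.$$

There are $n|\mathcal C|$ sweeps of at most $n^2$ steps, and each step compares $O(n|\mathcal C|)$ values of the potential. Each value is a sum of polynomially many rationals of polynomial bit length, since $h_a\le n$ and $t$ has denominator $n^2$. The running time is therefore polynomial. □

## IV. Related Work

Identity (3) and the idea of treating its coefficients as link weights are due to Chu et al. [1]. Hardness of the lossless problem was shown by Shanmugam et al. [3], by a reduction from 2-Disjoint Set Cover. Our MAX-CUT construction is a small variant of that idea.

The factor 1 − 1/e has several known proofs. The one behind [1] uses a linear program and the pipage rounding of Ageev and Sviridenko [2]–[4]. It can be shortened by letting each slot draw its item independently, in the style of Fleischer et al. [7]. One then still needs a polynomial-time linear programming algorithm, a rounding estimate and, for a deterministic guarantee, a derandomization. Continuous greedy [8] and the tabular greedy method of Streeter, Golovin and Krause [9] avoid a general linear programming solver but keep a rounding stage.

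Non-oblivious local search needs no rounding. It was developed for coverage by Gairing [10] and by Filmus and Ward [11], and for submodular functions in [12], [13]. It requires a potential with specially chosen coefficients and a separate bound on the time to reach an approximate local optimum. The potential of [12] is built from a weighted integral of the functions $\Phi_t$. In our proof the weights never have to be found, and no local optimum is sought. Local search under a gradually changing probability also appears in the work of Oveis Gharan and Vondrák [14] on nonmonotone functions.

The closest work is that of Ganz Rozenman et al. [5], whose process makes single swaps guided by $\Phi_t$ at the times of a Poisson clock of rate $n/t$. Inequality (4) is the coverage case of their comparison with swaps toward an optimal solution. Our observation is that (5) cancels its negative term over a step of finite length. This removes the clock, the expectations and the differential inequality, and makes the algorithm deterministic. We are not aware of an earlier statement of Lemma 1. The process of [5] is more general, as it handles all monotone submodular functions over matroids, and it makes far fewer swaps.

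Finally, fixing one pair to remove a small loss is the standard device of partial enumeration [15], used for the same purpose in [12].

## V. Conclusion and Future Work

### A. Conclusion

For lossy cache networks with fixed routing, we have reproved the equivalence with MAX-CG, the NP-hardness, and the (1 − 1/e)-approximation of [1]. The approximation guarantee rests on two estimates, one for swapping an item and one for raising $t$, whose awkward terms cancel.

### B. Future Work

Our algorithm is centralized and was chosen for the brevity of its proof rather than for speed. Since a sweep changes only one stored item at a time, it is natural to ask whether a distributed version, driven by measured demand, keeps the same guarantee.
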